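# The Factor $n^{3/4}\log d$ in Escaping Saddle Points: A Lower Bound at High Accuracy and High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding an $\epsilon$-second-order stationary point of an average of $n$ functions on $\mathbb R^d$, each with Lipschitz gradient and Lipschitz Hessian. Wang's thesis *SVRG Escapes Saddle Points* proposes a rate of order $n^{3/4}\epsilon^{-2}\log d$, and counts both the exponent $3/4$ and the logarithm as losses relative to finding a small gradient.

We show how much of this rate can be saved. Fix the smoothness constants and the initial gap, let $\epsilon$ be small, and let $d\ge\epsilon^{-36}$. Every randomized algorithm that queries values, gradients and Hessian-vector products of the components needs
$$\Omega\big(\min\{n^{3/4}\epsilon^{-7/4},\ \epsilon^{-5/2}\}\,\log d\big)$$
queries. For $n\le1/\epsilon$, the proposed rate can therefore be improved by at most a factor $O(\epsilon^{-1/4})$. In this range our bound matches known algorithms up to logarithms, closing a gap of up to $n^{1/4}$ for individually smooth components. For $n=1$ it matches up to a constant, so the complexity is $\Theta(\epsilon^{-7/4}\log d)$.

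# Chapter 1. Introduction

## 1.1 Background

Many learning problems take the form
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$
where each $f_i$ is $\ell$-smooth and $\rho$-Hessian Lipschitz. A point with small gradient may be a saddle point, so one also asks that the Hessian be almost positive semidefinite. Throughout this chapter, $\ell$, $\rho$ and the initial gap are constants.

Wang [Wan18] adds random perturbations to `SVRG`. Assuming a concentration conjecture, the thesis sketches a bound of $O(n^{3/4}\epsilon^{-2}\log\frac d{n\epsilon})$ stochastic gradients. Compared with the first-order rate $O(n^{2/3}\epsilon^{-2})$ of `SVRG`, this loses a power of $n$ and a logarithm of $d$. The thesis hopes to remove the first loss and, following [JGN+17], suspects that the second is necessary.

Other algorithms lower the exponent of $n$ [GLWW19, FLLZ18] or that of $1/\epsilon$ [AAZB+17]. We ask whether these savings can be combined, and whether $\log d$ must multiply the whole rate. Eigenvector computations are known to require a factor $\log d$ [SER17, SER18]. However, that leaves open the possibility that an algorithm pays it once, rather than at every saddle point it meets.

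## 1.2 Our Contributions

We prove one lower bound that addresses both questions.

**Theorem 1.1** (Simplified Version of Theorem 3.1)**.** *Let $\epsilon$ be sufficiently small, $n\le1/\epsilon$ and $d\ge\epsilon^{-36}$. Suppose a randomized algorithm finds an $\epsilon$-second-order stationary point of every finite sum as above with probability at least $2/3$. Then it makes*
$$\Omega\big(n^{3/4}\epsilon^{-7/4}\log d\big)$$
*queries for component values, gradients and Hessian-vector products.*

The factor $n^{3/4}\log d$ of [Wan18] thus appears in a lower bound for all algorithms in this model. Savings in $n$ and in $\epsilon$ share a single budget of $\epsilon^{-1/4}$.

To our knowledge, the theorem is new even for $n=1$. There it shows that second-order stationarity is harder than first-order stationarity by a factor $\log d$, already in dimension polynomial in $1/\epsilon$.

## 1.3 Related Works

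For one function, the lower bound $\Omega(\epsilon^{-7/4})$ was proved for deterministic algorithms in [DZ26] and for randomized algorithms in [ZWZ+26]. These bounds apply to first-order stationary points, which can be found with $O(\epsilon^{-7/4})$ gradients in any dimension [LL23].

The closest work on finite sums is [QZ26], which uses the same oracle as we do. It proves $\Omega(n^{3/4}\epsilon^{-7/4})$ at high accuracy under mean-squared smoothness, which allows a component to be only $\sqrt n\,\ell$-smooth. For individually $\ell$-smooth components it obtains $\Omega(n^{1/2}\epsilon^{-7/4})$ and leaves the factor $n^{1/4}$ open. It also proves $\Omega(n+\min\{\sqrt n\epsilon^{-2},n\epsilon^{-3/2}\})$ when only the average has to be Hessian Lipschitz. For oracles with fresh random samples, [ACD+20] shows that the curvature condition costs $\Omega(\epsilon^{-5/2})$. None of these bounds grows with $d$.

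| Source | Restriction | Queries |
|---|---|---|
| Perturbed `SVRG` [Wan18] | conditional proof sketch | $O(n^{3/4}\epsilon^{-2}\log d)$ |
| Stabilized `SVRG` [GLWW19] | | $\tilde O(n^{2/3}\epsilon^{-2})$ |
| FastCubic [AAZB+17] | | $\tilde O(n^{3/4}\epsilon^{-7/4})$ |
| [CDHS18] | $n=1$ | $O(\epsilon^{-7/4}\log d)$ |
| [ZWZ+26] | $n=1$ | $\Omega(\epsilon^{-7/4})$ |
| [QZ26] | $n\le c\,\epsilon^{-1/2}$ | $\Omega(n^{1/2}\epsilon^{-7/4})$ |
| **This work** | | $\Omega(n^{3/4}\epsilon^{-7/4}\log d)$ |

TABLE 1.1: Bounds for individually smooth components, with $n\le1/\epsilon$ and $d$ large.

Our proof borrows several ideas.

- Planting a vector in a Gaussian matrix, and bounding information and overlap recursively, comes from Simchowitz, El Alaoui and Recht [SER17, SER18].
- Gated chains come from [CDHS20] and were adapted to saddle points in [ACD+20].
- Chains of ill-conditioned blocks appear in [ZWZ+26, QZ26]. The latter also couples the oracle to one that discloses blocks on a fixed schedule.
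- Spreading a signal of relative size $n^{-1/2}$ over all components is in the spirit of [P+26].

The new ingredients are a recursion that separates the $n$ components, and a block whose planted vector stays hidden until a perturbation of constant norm is switched on.

# Chapter 2. Preliminaries

## 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $U$, let $\Pi_U$ be the orthogonal projection onto $U$. Let $\|X\|_U$ be the supremum of $|v^TXv'|$ over unit vectors $v,v'\in U$.

Mutual information is denoted by $\mathrm{MI}$, and logarithms are natural. In Chapters 2–4, $O,\Omega,\Theta$ hide only absolute constants. A tilde additionally hides logarithmic factors.

A $D\times D$ **GOE matrix** is $(X+X^T)/\sqrt{2D}$, where $X$ has independent standard normal entries. Its law is invariant under orthogonal conjugation.

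## 2.2 Definitions

**Definition 2.1.** The class $\mathcal F(n,d,\ell,\rho,\Delta)$ consists of the finite sums $f=\frac1n\sum_if_i$ on $\mathbb R^d$ such that every $\nabla f_i$ is $\ell$-Lipschitz, every $\nabla^2f_i$ is $\rho$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Definition 2.2.** A point $x$ is an **$\epsilon$-second-order stationary point** if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

**Definition 2.3.** A **query** $(i,x,v)$ returns $f_i(x)$, $\nabla f_i(x)$ and $\nabla^2f_i(x)v$. An **algorithm** chooses its queries and its output as arbitrary measurable functions of earlier replies and a random seed.

## 2.3 Probabilistic Tools

Let $\mu_{sc}$ be the semicircle law on $[-2,2]$, and let $\gamma_j$ be its $j/D$ quantile. For $0<q<1$ and $z=q+1/q$, the formula for its Stieltjes transform gives
$$\int\frac{d\mu_{sc}(t)}{z-t}=q,\qquad \int\frac{d\mu_{sc}(t)}{(z-t)^2}=\frac{q^2}{1-q^2}.\tag{2.1}$$
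We use the following weak form of eigenvalue rigidity.

**Theorem 2.4** ([EYY12])**.** *For all sufficiently large $D$, with probability at least $1-1/D$, the eigenvalues $\lambda_1\le\dots\le\lambda_D$ of a GOE matrix satisfy $\max_j|\lambda_j-\gamma_j|\le D^{-1/2}$.*

The next two lemmas are standard.

**Lemma 2.5.** *Let $Y\succeq0$ be a $D\times D$ matrix with fixed eigenvalues and Haar-distributed eigenvectors. Let $U$ be a fixed subspace of dimension $k\le D/64$. With probability at least $1-3e^{-k}$,*
$$\Big\|Y-\frac{\operatorname{tr}Y}{D}I\Big\|_U=O\Big(\frac{\sqrt k\,\|Y\|_F+k\|Y\|}{D}\Big).$$

*Proof.* Let $c_j$ be the eigenvalues of the centered matrix. They sum to zero, and $\|c\|_2\le\|Y\|_F$, $\|c\|_\infty\le\|Y\|$. At a fixed unit vector, the centered quadratic form has the law of $\sum_jc_jg_j^2/\|g\|^2$ with $g\sim N(0,I_D)$.

By Bernstein's inequality, the numerator is $O(\sqrt k\|Y\|_F+k\|Y\|)$ in absolute value, except with probability $2e^{-4k}$. The denominator is at least $D/2$, except with probability $e^{-D/16}\le e^{-4k}$. Take a union bound over a $\frac14$-net of the unit sphere of $U$ of size at most $9^k$. ∎

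**Lemma 2.6.** *Let $w$ be uniform on the unit sphere of a fixed $k$-dimensional subspace $U$. Let $V$ be a subspace of dimension at most $T$ that is determined by a random variable $Y$. For $0<\eta<1$,*
$$\mathbb E\|\Pi_Vw\|^2\le\frac{2\,\mathrm{MI}(w;Y)+T\log(1/\eta)}{(1-\eta)k}.$$

*Proof.* Replacing $V$ by $\Pi_UV$ can only increase $\|\Pi_Vw\|$, so assume $V\subseteq U$. Write a standard Gaussian vector in $U$ as $g=\|g\|w$. For a fixed $V$, Jensen's inequality over $\|g\|^2$ gives
$$\mathbb E\,e^{(1-\eta)k\|\Pi_Vw\|^2/2}\le\mathbb E\,e^{(1-\eta)\|\Pi_Vg\|^2/2}\le\eta^{-T/2}.$$
Now apply the Donsker–Varadhan inequality $\mathbb E_\mu h\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^h$. Take $\mu$ to be the joint law of $(w,Y)$ and $\nu$ the product of its marginals. ∎

# Chapter 3. Main Result

In this chapter we describe the hard distribution and state the lower bound.

## 3.1 Our Construction

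The construction has positive integer parameters $n,M,r,N$. It also uses absolute constants $J,B,\tau$, which are fixed in Section 4.2. Set
$$p=Jr,\qquad D=M^3p,\qquad q=1-\frac1M,\qquad z=q+\frac1q .$$
We view $\mathbb R^p$ and $\mathbb R^{D-p}$ as complementary coordinate subspaces of $\mathbb R^D$. Let $E:\mathbb R^p\to\mathbb R^D$ be the inclusion.

**One block.** Draw the following three items independently:

1. a uniform $r$-dimensional subspace $S\subseteq\mathbb R^p$, together with a uniform unit vector $a\in S$;
2. a uniform unit vector $b\in\mathbb R^{D-p}$;
3. independent $D\times D$ GOE matrices $W_1,\dots,W_n$.

Let $P$ be the projection of $\mathbb R^p$ onto $S$, and put
$$u=\frac aM+\sqrt q\,b,\qquad A_i=zI-\sqrt n\,W_i-uu^T .$$
Note that $\|u\|^2=q+M^{-2}\le1$. For $x\in\mathbb R^D$ and $y\in\mathbb R^p$, define
$$Q_i(x,y)=\frac{M^2}2x^TA_ix-M^{3/2}x^TEy+\frac{Mq+B}2\|y\|^2 .$$

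**The chain.** Fix two smooth functions:

- $\phi:[0,\infty)\to[0,2]$ satisfies $0\le\phi'\le1$, equals the identity on $[0,1]$, and is constant on $[2,\infty)$;
- $\psi:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,\tau]$, and equals $1$ on $[2\tau,\infty)$.

Take $N$ independent blocks, indexed by $k$. Their gates are
$$s_k(y)=\frac{\langle a_k,y\rangle^2}{1+\|y\|^2},\qquad\Psi_k=\psi(s_k(y_k)),\qquad\Psi_0=1 .$$
For $X=(x_k,y_k)_{k\le N}$, let
$$F_i(X)=\sum_{k=1}^NQ_{k,i}(x_k,y_k)-\frac{B-1/4}2\sum_{k=1}^N\Psi_{k-1}\,\phi(\|P_ky_k\|^2),\qquad F=\frac1n\sum_{i=1}^nF_i.\tag{3.1}$$

## 3.2 Query Complexity of Escaping Saddle Points

**Theorem 3.1** (Main Theorem)**.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $\ell\ge C\sqrt{\rho\epsilon}$ and $\Delta\ge C\epsilon^{3/2}/\sqrt\rho$. Put*
$$K=\min\Big\{\frac{n^{3/4}\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}},\ \frac{\ell^2\Delta}{\rho^{1/2}\epsilon^{5/2}}\Big\},$$
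*and let $d\ge K^{14}$. For every algorithm that makes at most $cK\log d$ queries, there is $f\in\mathcal F(n,d,\ell,\rho,\Delta)$ on which it outputs an $\epsilon$-second-order stationary point with probability at most $d^{-1/4}$.*

The first term attains the minimum exactly when $n\le\ell^2/(\rho\epsilon)$. For fixed $\ell,\rho,\Delta$, the quantity $K^{14}$ is at most a constant times $\epsilon^{-35}$. This gives Theorem 1.1 and the bound in the abstract.

# Chapter 4. Proof of the Lower Bound

## 4.1 Proof Intuition

A chain of hard eigenvector problems need not be hard, because one query acts on every block and all the eigenvectors can be computed in parallel. We cannot simply switch off the later matrices. Their norms are large, and the Hessian may change by only a constant over a unit distance.

We instead plant $u$ just below the detection threshold of a spiked Gaussian matrix (cf. [FP07]). While $S$ is unknown, the overlap between $u$ and the queries does not grow exponentially. Opening the preceding gate changes the Hessian by a constant multiple of $P$. This creates one direction of negative curvature, and it tells the algorithm that $a\in S$.

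That hint moves the problem above the threshold, but only by $O(1/M)$. The overlap starts polynomially small in $D$ and then needs $\Omega(nM)$ queries to double. So every block costs $\Omega(nM\log D)$ new queries. The components are $O(M^2\sqrt n)$-smooth, which allows $M$ to be of order $(\ell/\sqrt{\rho\epsilon})^{1/2}n^{-1/4}$.

## 4.2 Some Key Lemmas

The average matrix of a block is $A=zI-W-uu^T$, where $W=n^{-1/2}\sum_iW_i$ is again GOE. When $A\succ0$, define
$$L=M^{-1/2}A^{-1}E,\qquad\Sigma=M(E^TA^{-1}E-qI).$$
Completing the square gives
$$\frac1n\sum_iQ_i(x,y)=\frac{M^2}2(x-Ly)^TA(x-Ly)+\frac12y^T(BI-\Sigma)y.\tag{4.1}$$

**Lemma 4.1.** *There are absolute constants $C_1\ge1$ and $J,M_0\in\mathbb N$, with $M_0\ge4J$, such that the following holds. If $M\ge M_0$ and $D\ge M^{12}$, then with probability at least $1-(n+2)/D$:*

1. *$A\succ0$, and $\|A_i\|\le7\sqrt n$ for all $i$;*
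2. *$\|\Sigma\|\le C_1$ and $\|L\|\le C_1$;*
3. *$\|P\Sigma P-\frac12aa^T\|\le\frac1{16}$.*

*Proof.* Condition on $S,a,b$. The implied constants in this proof do not depend on $J$. Apply Theorem 2.4 to $W$ and to each $W_i$. This gives $\|A_i\|\le z+3\sqrt n+1\le7\sqrt n$.

Since $z-2\ge M^{-2}$ and $D^{-1/2}\le M^{-6}$, the matrix $G=(zI-W)^{-1}$ satisfies $0\prec G\preceq2M^2I$. For $t\le2+M^{-6}$, the functions $(z-t)^{-1}$ and $(z-t)^{-2}$ have derivatives at most $4M^4$ and $16M^6$. By monotonicity, their averages over the $\gamma_j$ differ from their integrals against $\mu_{sc}$ by at most $M^2/D$ and $M^4/D$. Hence (2.1) yields
$$\Big|\frac{\operatorname{tr}G}D-q\Big|\le\frac5{M^2},\qquad\frac{\|G\|_F^2}D\le M+17\le2M .$$

Let $U_1=\mathbb R^p\oplus\operatorname{span}(b)$ and $U_2=S\oplus\operatorname{span}(b)$. Both contain $u$, and their dimensions are at most $2D/M^3$ and $2D/(JM^3)$. Condition on the spectrum of $W$ and apply Lemma 2.5 three times, using $\|G^2\|_F\le2M^2\|G\|_F$. With $\delta=J^{-1/2}+M^{-1}$, we get
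$$\|G-qI\|_{U_1}=O(1/M),\qquad\|G-qI\|_{U_2}=O(\delta/M),\qquad\|G^2\|_{U_1}=O(M),\tag{4.2}$$
except with probability $9e^{-r}$.

Put $\chi=M(1-u^TGu)$ and $w=ME^TGu=qa+ME^T(G-qI)u$. By (4.2),
$$\chi=M(1-q\|u\|^2)+O(\delta)=2+O(\delta),\qquad\|w\|=O(1),\qquad\|Pw-a\|=O(\delta).$$
For small $\delta$ we have $\chi\ge1$, so $u^TGu<1$ and $A=G^{-1}-uu^T\succ0$. The Sherman–Morrison formula gives
$$A^{-1}E=GE+\frac{Gu\,w^T}\chi,\qquad\Sigma=ME^T(G-qI)E+\frac{ww^T}\chi .$$
Together with (4.2), this shows
$$\|A^{-1}E\|=O(\sqrt M),\qquad\|\Sigma\|=O(1),\qquad\|P\Sigma P-\tfrac12aa^T\|=O(\delta).$$
Choose $J$ large, and then $M_0$ large. Since $r\ge D^{3/4}/J$, this also ensures $9e^{-r}\le1/D$. ∎

From now on we assume $M\ge M_0$ and $D\ge M^{12}$, and we fix
$$B=18C_1^2,\qquad\tau=\frac1{128B}.$$
A block is **good** if it satisfies the conclusions of Lemma 4.1. An instance is good if all its blocks are.

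**Lemma 4.2.** *In a good block, let $H_\theta=BI-\Sigma-\theta(B-\frac14)P$ for $\theta\in[0,1]$. Then*
$$v^TH_\theta v\ge\tfrac18\|v\|^2\ \text{ for all }v\perp a,\qquad a^TH_\theta a\le B,\qquad a^TH_1a\le-\tfrac18 .$$

*Proof.* We have $H_\theta\succeq H_1=B(I-P)+\frac14P-\Sigma$. Write $v=v_1+v_2$ with $v_1=Pv$. Since $a\in S$, also $v_1\perp a$. Therefore
$$v^TH_1v\ge\tfrac3{16}\|v_1\|^2-2C_1\|v_1\|\|v_2\|+(B-C_1)\|v_2\|^2\ge\tfrac18\|v_1\|^2+(B-C_1-16C_1^2)\|v_2\|^2 .$$
The last coefficient is at least $1$. The other two claims follow from $a^T\Sigma a\ge\frac7{16}$. ∎

**Lemma 4.3.** *There is an absolute constant $C_2\ge1$ such that, in a good instance, every $F_i$ is $C_2M^2\sqrt n$-smooth and $C_2$-Hessian Lipschitz. Moreover, $F(0)-\inf F\le BN$.*

*Proof.* The first sum in (3.1) has a constant block-diagonal Hessian of norm $O(M^2\sqrt n)$.

For the second sum, let $\nu=1+\|y\|^2$ and $j\le3$. Along a unit direction, the $j$-th derivative of $\langle a,y\rangle^2$ is $O(\nu^{1-j/2})$, and that of $1/\nu$ is $O(\nu^{-1-j/2})$. So $\psi(s_k(y))$ has bounded directional derivatives up to order three. The same holds for $\phi(\|P_ky\|^2)$, which is locally constant when $\|P_ky\|^2>2$.

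Along a direction with $y$-parts $h_1,\dots,h_N$, and with $h_0=0$, the $j$-th derivative of the second sum is thus
$$O\Big(\sum_k(\|h_{k-1}\|+\|h_k\|)^j\Big)=O(\|h\|^j),\qquad j=2,3.$$
Polarization gives the corresponding operator norm bounds.

Finally, $F(0)=0$, the quadratic (4.1) is nonnegative, and $\phi\le2$. Hence $F\ge-BN$. ∎

## 4.3 Forcing Large Gradient or Negative Curvature

**Lemma 4.4.** *There is an absolute constant $c_0\in(0,1]$ such that, in a good instance, every $X$ with $s_N(y_N)<2\tau$ satisfies*
$$\|\nabla F(X)\|\ge c_0\quad\text{or}\quad\lambda_{\min}(\nabla^2F(X))\le-c_0 .$$

*Proof.* Let $k$ be the first index with $s_k(y_k)<2\tau$, so that $\Psi_{k-1}=1$. We drop the subscript $k$.

For $h\in\mathbb R^p$, let $\hat h$ be the direction that moves $(x_k,y_k)$ by $(Lh,h)$ and fixes the other blocks. Then $\|\hat h\|\le2C_1\|h\|$. Such moves preserve $x-Ly$. By (4.1), along them $F$ equals a constant plus
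$$R(y)=\frac12y^T(BI-\Sigma)y-\frac{B-1/4}2\phi(\|Py\|^2)-\mu\,\psi(s(y)).$$
Here $\mu\ge0$ depends only on block $k+1$, and $\mu=0$ if $k=N$. With $\theta=\phi'(\|Py\|^2)$,
$$\nabla R(y)=H_\theta y-\mu\psi'(s(y))\nabla s(y).$$

Write $y=ta+v$ with $v\perp a$, and take $h=v-ta$, so that $\|h\|=\|y\|$. Moving along $h$ shrinks $|t|$ and enlarges $\|v\|$. Since $s=t^2/(1+t^2+\|v\|^2)$, this gives $\langle\nabla s,h\rangle\le0$. The cross terms in $h^TH_\theta y$ cancel, so
$$\langle\nabla R(y),h\rangle\ge v^TH_\theta v-t^2a^TH_\theta a .$$
We bound the right side by Lemma 4.2.

- If $\|y\|\le1$, then $\theta=1$, and it is at least $\frac18\|y\|^2$.
- If $\|y\|>1$, then $t^2\le4\tau\|y\|^2$, and it is at least $\frac18\|y\|^2-2Bt^2\ge\frac1{16}\|y\|^2$.

In both cases $\|\nabla F(X)\|\ge\|y\|/(32C_1)$. If $\|y\|^2\ge\tau$, the gradient norm is therefore at least $\sqrt\tau/(32C_1)$.

If $\|y\|^2<\tau$, then $R$ coincides near $y$ with the quadratic $\frac12y^TH_1y$. So $\hat a^T\nabla^2F(X)\hat a\le-\frac18$, and $\lambda_{\min}(\nabla^2F(X))\le-1/(32C_1^2)$. ∎

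## 4.4 Bounding Information Gained by Queries

In this section we consider a single block, and we do not condition on its being good.

A player makes $T$ adaptive moves. In round $t$ it chooses an index $i_t$ and a vector $v_t\in\mathbb R^D$, and it receives $A_{i_t}v_t$. After a fixed round $T_1\in\{0,\dots,T\}$, it is also told $S$. Let $V_t'$ and $V_t''$ be the spans of the $\mathbb R^p$-parts and of the $\mathbb R^{D-p}$-parts of $v_1,\dots,v_t$.

**Lemma 4.5.** *Every randomized player satisfies*
$$\mathbb E\|\Pi_{V_T'}a\|^2\le\frac{12JM^3T^2\log D}{D}\,\exp\Big(\frac{4J(T-T_1+n)}{nM}\Big).$$

*Proof.* By conditioning on the seed, we may assume that the player is deterministic. Let $\mathcal T_t$ denote the first $t$ replies. Put $V_t=V_t'\oplus V_t''$, with $V_t=\{0\}$ for $t\le0$, and define
$$\Phi_t=\mathbb E\|\Pi_{V_t}u\|^2=M^{-2}\,\mathbb E\|\Pi_{V_t'}a\|^2+q\,\mathbb E\|\Pi_{V_t''}b\|^2,\qquad\bar\Phi_t=\frac1n\sum_{j=0}^{n-1}\Phi_{t-j}.$$

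*Step 1: the law of one reply.* Let $U_{i,t}$ be the span of the vectors sent to component $i$ in the first $t$ rounds. In round $t$, write $i=i_t$ and $\Pi=I-\Pi_{U_{i,t-1}}$, and let $e_t=\Pi v_t/\|\Pi v_t\|$. If $\Pi v_t=0$, the reply is already known and we set $e_t=0$.

The matrix $A_i$ is symmetric, and its action on $U_{i,t-1}$ is known. So, given the past, the new reply is equivalent to
$$Y_t=\Pi(\sqrt nW_i+uu^T)e_t .$$

Given $S,a,b$ and the past, the compressions of the matrices $W_j$ to the spaces $U_{j,t-1}^\perp$ are independent, and they are distributed as compressions of fresh GOE matrices. This follows by induction, as in [SER18]. In an orthonormal basis of $U_{i,t-1}^\perp$ that starts with $e_t$, the reply exposes only the first row and column, and the other entries are independent of these.

Consequently, when $e_t\ne0$, we can generate $Y_t$ as $\Pi Y_t'+\sqrt{n/D}\,g_0e_t$, where
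$$Y_t'=\langle u,e_t\rangle u+\sqrt{n/D}\;g$$
and $g\sim N(0,I_D)$, $g_0\sim N(0,1)$ are fresh. By data processing, it suffices to bound the information in $Y_t'$.

*Step 2: the information in one reply.* Mutual information is at most the expected KL divergence from any reference law. Condition on $\mathcal T_{t-1},b,S$. As the reference law for $Y_t'$, take the centered Gaussian with variance $1+n/D$ along $b$ and variance $n/D$ in all directions orthogonal to $b$.

The $b$-coordinate of the signal $\langle u,e_t\rangle u$ is at most $1$ in absolute value, so it contributes at most $\frac12\log(1+D)$. The rest of the signal is $\langle u,e_t\rangle a/M$. Hence
$$2\,\mathrm{MI}(a;Y_t\mid\mathcal T_{t-1},b,S)\le\frac D{nM^2}\mathbb E\langle u,e_t\rangle^2+\log(1+D).$$
For $t\le T_1$ the player does not use $S$, so the same bound holds without conditioning on $S$. Exchanging the roles of $a$ and $b$ gives
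$$2\,\mathrm{MI}(b;Y_t\mid\mathcal T_{t-1},a,S)\le\frac{Dq}n\mathbb E\langle u,e_t\rangle^2+\log(1+D).$$

*Step 3: summing over components.* The nonzero vectors $e_s$ with $s\le t$ and $i_s=i$ form an orthonormal basis of $U_{i,t}$. If component $i$ was last queried in round $t_i\le t$, then $U_{i,t}\subseteq V_{t_i}$. The rounds $t_i$ are distinct and the spaces $V_s$ are nested. So on every run,
$$\sum_{s\le t}\langle u,e_s\rangle^2=\sum_{i=1}^n\|\Pi_{U_{i,t}}u\|^2\le\sum_{j=0}^{n-1}\|\Pi_{V_{t-j}}u\|^2 .$$
The chain rule now gives
$$\begin{aligned}2\,\mathrm{MI}(a;\mathcal T_t\mid b,S)&\le DM^{-2}\,\bar\Phi_t+T\log(1+D),\\ 2\,\mathrm{MI}(b;\mathcal T_t\mid a,S)&\le Dq\,\bar\Phi_t+T\log(1+D).\end{aligned}\tag{4.3}$$
For $t\le T_1$, the first bound also holds for $2\,\mathrm{MI}(a;\mathcal T_t\mid b)$.

*Step 4: from information back to overlap.* We apply Lemma 2.6 conditionally, with $\eta=1/(2M)$.

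- If $t<T_1$, then $V'_{t+1}$ is determined by $\mathcal T_t$. Given $b$, the vector $a$ is uniform in dimension $k=p$.
- If $t\ge T_1$, then $V'_{t+1}$ is determined by $\mathcal T_t$ and $S$. Given $b,S$, the vector $a$ is uniform in dimension $k=r$.
- In both cases $V''_{t+1}$ is determined by $\mathcal T_t$ and $S$. Given $a,S$, the vector $b$ is uniform in dimension $D-p$.

We have $1/(M^2k)\le JM/D$, $q/(D-p)\le1/D$ and $\log(1+D)+\log(2M)\le3\log D$. So (4.3) yields
$$\Phi_{t+1}\le\frac1{1-\eta}\Big(\frac D{M^4k}+\frac{q^2D}{D-p}\Big)\bar\Phi_t+\zeta,\qquad\zeta=\frac{12JMT\log D}D .$$
The term $D/(M^4k)$ equals $1/M$ for $k=p$ and $J/M$ for $k=r$. Also
$$\frac{q^2D}{D-p}=\frac{q^2}{1-M^{-3}}\le1-\frac3{2M}\qquad(M\ge3).$$
With $\beta=4J/M$, we conclude that
$$\Phi_{t+1}\le\begin{cases}\bar\Phi_t+\zeta,&t<T_1,\\(1+\beta/2)\,\bar\Phi_t+\zeta,&t\ge T_1.\end{cases}\tag{4.4}$$

*Step 5: solving the recursion.* Let $\omega_t=\exp(\beta\max\{t-T_1+n,0\}/n)$. We show by induction that $\Phi_t\le t\zeta\omega_t$ for $0\le t\le T$.

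For $t<T_1$ the induction step is immediate, since $\omega_t$ is nondecreasing and at least $1$. For $t\ge T_1$ and $0\le j<n$, we have $\omega_{t-j}=\omega_{t+1}e^{-\beta(j+1)/n}$. Thus
$$\bar\Phi_t\le t\zeta\omega_{t+1}\cdot\frac1n\sum_{j=1}^ne^{-\beta j/n}\le t\zeta\omega_{t+1}\frac{1-e^{-\beta}}\beta\le\frac{t\zeta\omega_{t+1}}{1+\beta/2},$$
and (4.4) completes the step. The lemma follows from $\mathbb E\|\Pi_{V_T'}a\|^2\le M^2\Phi_T$. ∎

## 4.5 Proof of Main Theorem (Theorem 3.1)

**Parameters.** Let
$$\sigma=\frac{4\sqrt{\rho\epsilon}}{c_0},\qquad\xi=\frac{C_2\sigma}\rho,\qquad\kappa=\frac\ell{C_2\sigma},$$
and set
$$n_0=\min\Big\{n,\Big\lfloor\frac{\kappa^2}{M_0^4}\Big\rfloor\Big\},\quad M=\Big\lfloor\frac{\kappa^{1/2}}{n_0^{1/4}}\Big\rfloor,\quad N=\Big\lfloor\frac\Delta{B\sigma\xi^2}\Big\rfloor,\quad r=\Big\lfloor\frac d{2NJM^3}\Big\rfloor .$$
If $C$ is large enough, these are positive integers, $M\ge M_0$, and $d$ exceeds any prescribed absolute constant. Direct substitution gives
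$$Nn_0M=\Theta(K),\qquad Nn_0M\le K,\qquad N(D+p)\le d,\qquad D\ge\frac d{4N}\ge\frac{d^{13/14}}4\ge M^{12}.$$

**The instance.** Draw (3.1) with $n_0$ components. Replace each $F_i$ by $X\mapsto\sigma\xi^2F_i(X/\xi)$, and extend it to $\mathbb R^d$ by ignoring the unused coordinates. Repeat each component $\lfloor n/n_0\rfloor$ times, and fill the remaining positions with zero functions. The average is
$$f(X)=\alpha\sigma\xi^2F(X/\xi)\qquad\text{for some }\alpha\in[\tfrac12,1].$$

Suppose the instance is good. By Lemma 4.3, its components have smoothness at most $\sigma C_2M^2\sqrt{n_0}\le\ell$ and Hessian Lipschitz constant at most $C_2\sigma/\xi=\rho$. Its gap is at most $\sigma\xi^2BN\le\Delta$. So $f\in\mathcal F(n,d,\ell,\rho,\Delta)$.

We also have $\frac12\sigma\xi c_0>\epsilon$ and $\frac12\sigma c_0>\sqrt{\rho\epsilon}$. By Lemma 4.4, every $\epsilon$-second-order stationary point of $f$ therefore satisfies $s_N(y_N)\ge2\tau$ in the unscaled coordinates.

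A query to $f$ can be simulated with one query to $F$, so we work with $F$ from now on. Let
$$T_0=\Big\lfloor\frac{n_0M\log D}{48J}\Big\rfloor .$$
For small enough $c$ we have $cK\log d\le NT_0-1$. We may thus assume that the algorithm makes exactly $NT_0$ queries, the last of them at its output.

**A censored run.** Divide the queries into $N$ phases of length $T_0$. In the censored run, queries in phase $j$ are answered with the second sum in (3.1) restricted to $k\le j$. Let $\mathcal E$ be the event that, in this run, for every $k$, all query points of phases $1,\dots,k$ satisfy $s_k(y_k)<\tau$.

A term omitted in phase $j$ contains a factor $\Psi_k$ with $k\ge j$. On $\mathcal E$, this factor vanishes in a neighborhood of the query point. By induction on the queries, the true run and the censored run coincide on $\mathcal E$, and the output has $s_N(y_N)<\tau$. Hence the algorithm fails whenever the instance is good and $\mathcal E$ occurs.

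**The probability of $\mathcal E$.** Fix $k$, and treat the other blocks as part of the random seed. In phases $1,\dots,k$, a censored reply depends on block $k$ in only two ways:

- through the products of $A_{k,i}$ with the $x_k$-parts of the query point and the query direction;
- through $P_k$, in phase $k$ only.

To each query we add a third product, $A_{k,i}Ey_k$. These phases then define a player for Lemma 4.5, with $n_0$ components and
$$T_1=3(k-1)T_0,\qquad T=3kT_0\le K\log D .$$
Every queried $y_k$ lies in $V_T'$, so $s_k(y_k)\le\|\Pi_{V_T'}a_k\|^2$. The exponent in Lemma 4.5 is
$$\frac{12JT_0}{n_0M}+\frac{4J}M\le\frac14\log D+1 .$$
Markov's inequality and a union bound over $k$ give
$$\Pr(\mathcal E^c)=O\big(NM^3K^2D^{-3/4}\log^3D\big)=O\big(d^{-19/56}\log^3d\big)\le\tfrac12d^{-1/4}.$$
Here we used $NM^3K^2\le K^5\le d^{5/14}$.

By Lemma 4.1, the instance is good with probability at least $1-N(n_0+2)/D\ge\frac12$. Conditioned on a good instance, the algorithm thus succeeds with probability at most $d^{-1/4}$. The same bound therefore holds for some fixed good instance. ∎

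# Chapter 5. Consequences and Remaining Questions

In this chapter we fix $\ell,\rho,\Delta$, take $\epsilon$ small and $d\ge\epsilon^{-36}$, and require success probability $2/3$. We compare Theorem 3.1 with four published upper bounds, each valid for our class and oracle.

- An $\epsilon$-second-order stationary point can be found with $O(\epsilon^{-7/4}\log(d/\epsilon))$ queries when $n=1$ [CDHS18].
- It can be found with $\tilde O(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ queries for every $n$ [AAZB+17].
- A point with gradient norm at most $\epsilon$ can be found with $O(\epsilon^{-7/4})$ queries when $n=1$ [LL23].
- Such a point can be found with $O(n+\sqrt n\epsilon^{-2})$ queries for every $n$ [FLLZ18].

**Corollary 5.1.** *In this setting, the query complexity of finding an $\epsilon$-second-order stationary point is:*

1. *$\Theta(\epsilon^{-7/4}\log d)$ for $n=1$;*
2. *$\tilde\Theta(n^{3/4}\epsilon^{-7/4})$ for all $n\le1/\epsilon$;*
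3. *larger than that of finding a point with gradient norm at most $\epsilon$ by a factor $\Omega(\log d)$, both for $n=1$ and for $n=\lfloor1/\epsilon\rfloor$.*

The theorem also restricts every rate of the shape proposed in [Wan18].

**Corollary 5.2.** *If $O(n^{\alpha}\epsilon^{-\beta}\log^{\nu}d)$ queries suffice for all small $\epsilon$, all $n\le1/\epsilon$ and all $d\ge\epsilon^{-36}$, then*
$$\beta\ge\tfrac74,\qquad\alpha+\beta\ge\tfrac52,\qquad\nu\ge1.$$

*Proof.* For the first two claims, take $d=\lceil\epsilon^{-36}\rceil$ and let $\epsilon\to0$, with $n=1$ and $n=\lfloor1/\epsilon\rfloor$ respectively. For the third, fix $n$ and $\epsilon$ and let $d\to\infty$. ∎

Several questions remain. For growing $n$, we do not know whether an algorithm attains our bound with a single logarithm. For $n\gg1/\epsilon$, our bound stops growing with $n$, and we do not claim that it is tight. The proof uses the curvature condition essentially, since the origin is an exact stationary point of (3.1), so it gives no lower bound for finding small gradients alone. Finally, we have not optimized the exponent in the condition $d\ge K^{14}$.

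# Bibliography

[AAZB+17] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, and T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.

[ACD+20] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[CDHS18] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 2018.

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[DZ26] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[EYY12] L. Erdős, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Advances in Mathematics*, 2012.

[FLLZ18] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

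[FP07] D. Féral and S. Péché. The largest eigenvalue of rank one deformation of large Wigner matrices. *Communications in Mathematical Physics*, 2007.

[GLWW19] R. Ge, Z. Li, W. Wang, and X. Wang. Stabilized SVRG: Simple variance reduction for nonconvex optimization. COLT, 2019.

[JGN+17] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[LL23] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *Journal of Machine Learning Research*, 2023.

[P+26] Peng et al. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. Preprint, 2026. Cited as described in [QZ26].

[QZ26] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

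[SER17] M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. Preprint, 2017.

[SER18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[Wan18] W. Wang. *SVRG Escapes Saddle Points*. Undergraduate thesis, Duke University, 2018.

[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
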